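# SYMMETRIZED PHASE RETRIEVAL: A SHARP TRIVIALIZATION THRESHOLD BELOW THE REPLICA-SYMMETRIC VALUE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In symmetrized phase retrieval, spurious minima are known to have zero overlap with the teacher. A replica-symmetric calculation predicts that they disappear, and that gradient flow begins to succeed, at $\alpha_\infty\approx26.86$ samples per dimension. Here we prove that the model has a sharp trivialization transition and that it occurs strictly earlier. We first show that one scalar, computed from the minimum loss at zero overlap, decides whether a dataset has spurious minima. For Gaussian data in dimension $N$, this scalar changes sign within a window of $O(\sqrt N)$ samples. Below the threshold ratio there are exponentially many well-separated spurious minima. Above it there are none, and gradient flow retrieves the teacher from every initialization with nonzero overlap $R_0$. The retrieval time is logarithmic in $|R_0|$, and we determine its worst-case prefactor exactly. As $N\to\infty$, the threshold stays strictly between $20$ and $\alpha_\infty$. Thus neither the landscape threshold nor the dynamical threshold converges to the replica-symmetric value.

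## 1 INTRODUCTION

How much data removes the spurious minima of a non-convex loss? The usual tools answer this question from one side only. Uniform concentration and annealed counts of critical points give sample sizes that suffice, but they do not show that spurious minima are typically present with less data. Mean-field theory predicts precise thresholds, but it requires an assumption on the structure of the low-loss states.

Phase retrieval illustrates this difficulty. For the quartic loss with Gaussian measurements, spurious minima have been excluded with $N\,\mathrm{polylog}(N)$ samples (Sun et al., 2018) and, over the reals, with $O(N\log N)$ samples (Cai et al., 2023). The analysis of randomly initialized gradient descent by Chen et al. (2019) also involves logarithmic oversampling. In the proportional regime, Sarao Mannelli et al. (2020) predicted a recovery threshold from the instability of glassy states. Kac–Rice methods give upper bounds on trivialization thresholds for related losses (Maillard et al., 2026; Montanari & Saeed, 2026).

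The closest work is Anonymous (2026), which introduced a variant in which each sample is paired with its reflection through the teacher axis. Its Proposition 1 shows that all spurious minima have zero overlap with the teacher. That proposition does not say whether such minima exist or whether gradient flow avoids them. For these questions the paper uses dynamical mean-field theory with a replica-symmetric (RS) closure. Its Eq. (10) predicts that the trivialization and dynamical thresholds both tend to $\alpha_\infty\approx26.86$.

In this work, we reduce trivialization to a ground-state problem and analyze that problem without a closure assumption. We use several existing ideas. Gordon's inequality is known to give RS lower bounds for non-convex empirical risks (Vilucchio et al., 2025). Applying it at the exponential scale to improve such bounds is due to Stojnic (2013); see also Montanari et al. (2021). Our low-loss states come from the incremental message-passing construction of Montanari & Zhou (2024; 2026), for which we include a short proof and an explicit control.

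We prove the following.

- **An exact criterion.** One inequality is equivalent both to the absence of spurious minima and to retrieval from every nonzero overlap (Theorem 1).
- **A sharp transition.** The number of spurious minima drops from exponentially large to zero, and the window for their existence has width $O(N^{-1/2})$ in the sample ratio (Theorem 2).
- **A correction to the predicted threshold.** The transition lies strictly between $20$ and $\alpha_\infty$ (Theorem 3).
- **The retrieval time.** We obtain a non-asymptotic convergence bound whose leading constant is optimal (Theorem 5).

## 2 MODEL SETUP

The teacher satisfies $\|\boldsymbol w^\star\|=\sqrt N$. The inputs $\boldsymbol x_1,\dots,\boldsymbol x_M$ are independent $\mathcal N(0,I_N)$ vectors, with $M\ge N\ge2$. We set $\alpha=M/N$ and $n=N-1$, and write the student as
$$\boldsymbol w=R\,\boldsymbol w^\star+\sqrt N\,u,\qquad u\in(\boldsymbol w^\star)^\perp\cong\mathbb R^n,\qquad s=\|u\|.$$
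Let $Z_\mu=\boldsymbol x_\mu\cdot\boldsymbol w^\star/\sqrt N$. Let $A$ be the $M\times n$ matrix whose rows $\xi_\mu$ are the transverse parts of the inputs. It is standard Gaussian and independent of $Z$. With $h=Au$ and $\langle\cdot\rangle$ the average over samples, define
$$V=\langle Z^4\rangle,\qquad m(u)=\langle Z^2h^2\rangle,\qquad q(u)=\langle h^4\rangle .$$
The symmetrized loss is
$$\begin{aligned}L(R,u)&=\tfrac12\big\langle[Z^2-(RZ+h)^2]^2+[Z^2-(RZ-h)^2]^2\big\rangle\\&=V(1-R^2)^2+2(3R^2-1)m+q.\end{aligned}\tag{1}$$
A *spurious minimum* is a local minimum other than $\pm\boldsymbol w^\star$. In the time $\tau=t/N$, the flow $d\boldsymbol w/dt=-\nabla L$ becomes $\dot R=-\partial_RL$, $\dot u=-\nabla_uL$. We write $R_0=R(0)$.

On the plane $R=0$ the loss is
$$L_0(u)=\langle\ell(Z,h)\rangle=V-2m+q,\qquad \ell(z,h)=(h^2-z^2)^2 .$$
Our central quantity is
$$\lambda=12\min_uL_0(u)-8V.\tag{2}$$
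At a critical point of $L_0$, radial stationarity gives $m=q$. A small overlap then grows at rate $4(V-3m)=12L_0-8V$. Hence $\lambda$ is the smallest growth rate among all zero-overlap stationary states.

The abbreviation *whp* means with probability tending to one as $N\to\infty$.

### 2.1 THE MEAN-FIELD PREDICTION

Let $Z,g$ be independent standard Gaussians and put $\theta=1-1/\alpha$. The stationary RS equations (Anonymous, 2026, Eqs. (56)–(57)) ask for $s_0,\Delta>0$ such that
$$s_0g=H_0+\Delta H_0(H_0^2-Z^2),\qquad \mathbb E[gH_0]=\theta s_0,\qquad \mathbb E(s_0g-H_0)^2=\frac{s_0^2}{\alpha}.\tag{3}$$
Here $H_0$ is the root that minimizes the effective potential, so it has the sign of $g$. The middle equation is the response condition after Gaussian integration by parts, and it includes the jump contribution. The predicted growth rate is $\lambda_R=12(1-\mathbb E[Z^2H_0^2])$.

We denote by $\alpha_\infty$ a ratio at which (3) has a solution with $\lambda_R=0$. The evaluation $\alpha_\infty\approx26.86$ is taken from Anonymous (2026). Our proofs use only the equations.

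## 3 RESULTS

### 3.1 EXISTENCE OF SPURIOUS MINIMA

We first replace confinement by a necessary and sufficient condition, valid at every finite size.

**Theorem 1 (Exact criterion).** *Almost surely, the following are equivalent:*

1. *$L$ has no spurious minimum;*
2. *$\lambda\ge0$;*
3. *gradient flow converges to $\operatorname{sgn}(R_0)\boldsymbol w^\star$ from every initial condition with $R_0\ne0$.*

*Every local minimum $u$ of $L_0$ with $L_0(u)<2V/3$ gives a spurious minimum $(0,u)$. If $\lambda<0$, then $R(\tau)\to0$ for a nonempty open set of initial conditions.*

The proof, in Appendix A, rests on an exact identity for the evolution of $R^2e^{-3s^2}$.

### 3.2 FINITE-SIZE ANALYSIS OF THE TRANSITION

For Gaussian data, the sign of $\lambda$ is determined by the sample size outside a narrow window.

**Theorem 2 (Sharp trivialization).** *There is a bounded deterministic sequence $\alpha_{\rm triv}(N)$ such that the following hold for any $M=M(N)\ge N$.*

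*(a) If $\sqrt N(\alpha-\alpha_{\rm triv}(N))\to+\infty$, then whp there is no spurious minimum, and gradient flow retrieves the teacher from every initial condition with $R_0\neq0$.*

*(b) If $\sqrt N(\alpha-\alpha_{\rm triv}(N))\to-\infty$, then whp spurious minima exist.*

*(c) For each $\varepsilon>0$ there is $c>0$ with the following properties. If $\alpha\ge\alpha_{\rm triv}(N)+\varepsilon$, then $\lambda\ge c$ whp. If $1+\varepsilon\le\alpha\le\alpha_{\rm triv}(N)-\varepsilon$, then whp there are at least $e^{cN}$ spurious minima $\boldsymbol w$ at mutual distance at least $c\sqrt N$.*

The count in (c) holds for typical data, not merely in expectation. It comes from samples with large labels. Each creates a deep double well in its field $h_\mu$, and these wells can be occupied almost independently. The proof is in Appendix C.

### 3.3 LOCATION OF THE THRESHOLD

**Theorem 3 (Trivialization precedes the RS prediction).**
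$$20<\liminf_{N\to\infty}\alpha_{\rm triv}(N)\le\limsup_{N\to\infty}\alpha_{\rm triv}(N)<\alpha_\infty .$$

Consequently, there is an interval of fixed ratios below $\alpha_\infty$ on which, whp, the landscape has no spurious minimum and randomly initialized gradient flow succeeds. Both limits in Eq. (10) of Anonymous (2026) therefore fail. The cause is that the RS value strictly underestimates $\min L_0$, as we show in Appendix B.

Convergence of $\alpha_{\rm triv}(N)$ requires one further input. The limiting free energy of the spherical perceptron was recently determined (OpenAI, 2026). We need the version with random activations, which we quote from the account in Chen & Mourrat (2026, §1.2) of their reference [20].

**(P)** *Let $U_\mu:\mathbb R\to\mathbb R$ be i.i.d. random functions, independent of $A$, with a common Lipschitz bound and $\mathbb E|U_1(0)|<\infty$. If $M/n\to\alpha\in(0,\infty)$, then $n^{-1}\mathbb E\log\int\exp\big(\sum_\mu U_\mu(\xi_\mu\cdot u)\big)\,du$ converges, where $du$ is the uniform probability measure on the unit sphere.*

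**Corollary 4 (Thermodynamic limit).** *Given (P), $\alpha_{\rm triv}(N)$ converges to a constant $\alpha_*\in(20,\alpha_\infty)$.*

None of our other results uses (P).

### 3.4 THE GROUND STATE SETS THE RETRIEVAL TIME

Let $\kappa$ be the smallest eigenvalue of $\langle Z^2\xi\xi^{\mathsf T}\rangle$, so that $m\ge\kappa s^2$. Let $T$ be the first time $\tau$ at which $|R|\ge0.99$.

**Theorem 5 (Retrieval time).** *Suppose that $\lambda>0$ and $0<|R_0|\le1$, and set*
$$\tau_0=\frac1\lambda\Big(\log\frac1{|R_0|}+\frac32s(0)^2\Big).$$
*For all $\tau\ge\tau_0$,*
$$\frac1N\big\|\boldsymbol w(\tau)-\operatorname{sgn}(R_0)\boldsymbol w^\star\big\|^2\le2e^{\lambda/(4\kappa)}\,e^{-2\min(\lambda,4\kappa)(\tau-\tau_0)}.\tag{4}$$
*The prefactor $1/\lambda$ is optimal: if $u(0)$ minimizes $L_0$, then $T/\log(1/|R_0|)\to1/\lambda$ as $R_0\to0$.*

For $\alpha\ge\alpha_{\rm triv}(N)+\varepsilon$, the constants are dimension-free. Indeed, whp $c\le\lambda\le4V\le16$. Keeping only the samples with $|Z_\mu|\ge\frac12$ gives $\kappa\ge\frac14(\sqrt{0.6}-\sqrt{0.05})^2-o(1)>\frac1{16}$.

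Under standard Gaussian initialization, $\log(1/|R_0|)=\frac12\log N+O_{\mathbb P}(1)$. Since also $\frac d{d\tau}\log|R|\le4V$, we obtain whp
$$(1-o(1))\frac{\log N}{24}\le T\le(1+o(1))\frac{\log N}{2\lambda}.$$

## 4 DISCUSSION

The minimum loss on the symmetry plane determines whether spurious minima exist, whether every nonzero overlap is amplified, and how slow that amplification can be. This gives a proof of linear sample complexity for the symmetrized model, with a matching statement below the threshold. The RS calculation yields a valid upper bound on the threshold, but that bound is not attained.

Some questions remain open. Our proof gives no numerical value for the gap below $\alpha_\infty$, which may be small. The lower bound $20$ concerns the landscape and worst-case initialization, and we do not determine whether random initialization succeeds at a strictly smaller limiting ratio than $\alpha_{\rm triv}$. Our dynamical results concern gradient flow, and discrete steps would require additional control of the curvature.

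## A LANDSCAPE CRITERION AND GRADIENT FLOW

Almost surely $A$ has rank $n$ and every $Z_\mu\ne0$. Then $\kappa>0$, and $L_0$ and $L$ are coercive, so all trajectories are bounded. In this appendix $x=R^2$. By (1),
$$L=L_0(u)+x\,(Vx-2V+6m)\ \ge\ L_0(u)-2Vx.\tag{5}$$

**A gradient-flow identity.** The functions $m$ and $q$ are homogeneous of degrees two and four. Therefore
$$\dot R=4R\,[V(1-x)-3m],\qquad \tfrac{d}{d\tau}s^2=-8\,[(3x-1)m+q].\tag{6}$$
The sign of $R$ and the region $|R|\le1$ are preserved. For $R\ne0$, put $D=-\log|R|+\frac32s^2$. Then $-\dot D=4V(1-x)-24m+36xm+12q$, which rearranges to
$$-\dot D=(1-x)\big(12L_0(u)-8V\big)+12x\,(m+q).\tag{7}$$
For $0<|R|\le1$ it follows that
$$D\ge0,\qquad-\dot D\ge\lambda(1-x)+12\kappa xs^2.\tag{8}$$

**Proof of Theorem 1.** Suppose that $\lambda\ge0$ and $0<|R_0|\le1$. By (8), $D$ is nonincreasing. Thus $|R|\ge e^{-D(0)}$, and integrating (8) gives $\int_0^\infty s^2d\tau<\infty$. Since $s^2$ has bounded derivative, $s\to0$. Hence $m\to0$, and (6) gives $|R|\to1$.

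If $|R_0|>1$, the trajectory either enters $|R|\le1$ or satisfies $\frac d{d\tau}s^2\le-16\kappa s^2$ for all time. The same conclusion follows in both cases. This proves statement 3, and shows that the teachers are the only critical points with $R\ne0$.

Still assuming $\lambda\ge0$, let $(0,u)$ be critical. Then $m=q$ and $L_0(u)=V-m\ge2V/3$, so $m\le V/3$. For small $R$,
$$L\big(R,\sqrt{1-3x}\,u\big)=L(0,u)-2(V-3m)x+(V-9m)x^2 .$$
This is smaller than $L(0,u)$ for small $x>0$, including when $m=V/3$. Statement 1 follows.

Next, let $u$ be a local minimum of $L_0$ with $L_0(u)<2V/3$. Then $m(u)>V/3$, so (5) gives $L\ge L_0$ near $(0,u)$. Hence $(0,u)$ is a spurious minimum. If $\lambda<0$, this applies to a global minimizer, and statement 1 fails.

Finally, let $\lambda<0$. Choose $\eta>0$ such that the bounded, open, forward-invariant set $\Omega=\{L<2V/3-\eta\}$ meets $R=0$. On $\Omega$, (5) and (7) give, for $x\le1$,
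$$\dot D\ge12(1-x)(\eta-2Vx)-Cx.$$
Also $x=e^{3s^2-2D}$, with $s$ bounded on $\Omega$. So there is $D_1$ such that $\dot D\ge6\eta$ whenever $D\ge D_1$. Every initial condition in $\Omega$ with $0<|R_0|<e^{-D_1}$ therefore has $D\to\infty$ and $R\to0$. Statement 3 fails. □

**Proof of Theorem 5.** Put $P=e^{-2D}=xe^{-3s^2}$, $\Lambda=e^{\lambda/(4\kappa)}$ and $\lambda'=\min(\lambda,4\kappa)$. Since $1-P\le(1-x)+3xs^2$, (8) gives
$$\dot P\ge2\lambda'P(1-P).\tag{9}$$
If $12\kappa s^2\ge\lambda$, then (8) gives $-\dot D\ge\lambda$. Otherwise $x\le\Lambda P$. In both cases
$$\dot P\ge2\lambda P(1-\Lambda P).$$
While $\Lambda P<\frac12$, the quantity $\log\frac{\Lambda P}{1-\Lambda P}$ therefore grows at rate at least $2\lambda$, from an initial value at least $-2D(0)$. Since $P$ is nondecreasing, $P\ge1/(2\Lambda)$ at time $\tau_0=D(0)/\lambda$. By (9),
$$\frac{1-P}{P}\le2\Lambda e^{-2\lambda'(\tau-\tau_0)}\qquad(\tau\ge\tau_0).$$
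Finally, $1/P\ge(1+3s^2)(2-x)\ge1+s^2+(1-|R|)^2$. This proves (4).

For optimality, start at a minimizer of $L_0$. There $m<V/3$, so (5) gives $L\le\min L_0$ initially when $R_0$ is small. The loss decreases, so (5) gives $L_0(u(\tau))\le\min L_0+2Vx$. By (7), $-\dot D\le\lambda+Cx$, with $C$ independent of $R_0$. Reaching $|R|=r$ thus takes time at least
$$\frac{\log(r/|R_0|)-C}{\lambda+Cr^2}.$$
Letting $R_0\to0$ and then $r\to0$ gives the lower bound on $T$. The upper bound follows from (4). □

## B BOUNDS ON THE ZERO-OVERLAP GROUND STATE

**Preliminaries.** We use the standard fact that the singular values of a $k\times n$ Gaussian matrix, $k\ge n$, lie within $\sqrt n+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). For $M\ge10N$, whp
$$V\le4,\qquad 0.4\|u\|^2\le\langle h^2\rangle\le4\|u\|^2\quad\text{for all }u.$$

A minimizer $\hat u$ of $L_0$ has $q=m\le\sqrt{Vq}$. Hence $q\le4$ and $\|\hat u\|^2\le5$. Testing a fixed vector of squared norm $1/3$ gives $\min L_0\le8/3+o_{\mathbb P}(1)$, so $m(\hat u)\ge1/4$ whp. For every $K$,
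$$m(\hat u)\le4K\|\hat u\|^2+2\langle Z^4\mathbf 1_{Z^2>K}\rangle^{1/2}.$$
Taking $K$ large gives an absolute constant $s_{\min}>0$ such that, whp, every minimizer satisfies
$$s_{\min}\le\|\hat u\|\le\sqrt5.\tag{10}$$
The triangle inequality also gives
$$\sqrt{L_0(cu)}\le c^2\sqrt{L_0(u)}+|c^2-1|\sqrt V.\tag{11}$$

### B.1 CONSTRUCTION OF LOW-LOSS STATES

**Lemma 6.** *If $N\le M\le20N$, then $\min L_0\le1.997$ whp.*

**Proof.** By passing to subsequences, assume $M/N\to\alpha\in[1,20]$.

*An explicit control.* Let $B$ be a Brownian motion independent of $Z$. Put $X=Z^2-1$, whose first four moments are $0,2,8,60$. With $a=0.141$ and $b=0.021$, define
$$\psi_t=(1+aX)\,e^{t/8}\cos(B_t/2)+b(1-3t^2)X,\qquad U=\int_0^1\psi_t\,dB_t .$$
Then $\mathbb E\psi_t=1$ and
$$\mathbb E\psi_t^2=1+2\big(a+b(1-3t^2)\big)^2+(1+2a^2)\big(\cosh(t/4)-1\big).$$
This is convex in $t^2$ and is below $1.0525<20/19$ at $t=0$ and $t=1$. Hence $\theta\,\mathbb E\psi_t^2<1$ on $[0,1]$.

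Let $1/w_t$ be the larger root of $c^2\mathbb E\psi_t^2-2c+\theta=0$. Then $w_t$ is positive and continuous, and $\varphi_t=\psi_t/w_t-1$ satisfies $\mathbb E\varphi_t^2=1/\alpha$.

By Itô's formula, $U=(1+aX)S+bX\zeta$, where
$$S=2e^{1/8}\sin(B_1/2),\qquad \zeta=\int_0^1(1-3t^2)\,dB_t\sim\mathcal N(0,4/5).$$
The variables $X,S,\zeta$ are independent. Moreover $\mathbb ES^2=4\sinh\frac14$ and $\mathbb ES^4=6e^{1/2}-8+2e^{-3/2}$. Therefore
$$\mathbb E[Z^2U^2]=(1+4a+10a^2)\,\mathbb ES^2+8b^2>1.7847,$$
$$\mathbb EU^4=(1+12a^2+32a^3+60a^4)\,\mathbb ES^4+\tfrac{24}5b^2(2+16a+60a^2)\,\mathbb ES^2+\tfrac{576}5b^4<3.1735 .$$
It follows that
$$\min_c\mathbb E\ell(Z,cU)=3-\frac{(\mathbb E[Z^2U^2])^2}{\mathbb EU^4}<1.9965.\tag{12}$$

*Realizing the control.* Fix $k$ and let $t_j=(j-1)/k$. We construct orthonormal vectors $u_1,\dots,u_{k+1}\in\mathbb R^n$ and $v_1,\dots,v_k\in\mathbb R^M$, revealing $Au_1,A^{\mathsf T}v_1,Au_2,\dots$ in turn. Each new vector is determined by what has been revealed. The block of $A$ between the unexplored subspaces therefore remains conditionally standard Gaussian, as in Bolthausen (2014).

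Start from a fixed unit vector $u_1$. Step $j$ has three parts.

1. The component of $Au_j$ orthogonal to $v_1,\dots,v_{j-1}$ is conditionally standard Gaussian. Complete it with auxiliary Gaussians to a vector $g_j\sim\mathcal N(0,I_M)$ independent of the past.
2. For each sample $\mu$, regard the numbers $g_{i\mu}/\sqrt k$ as Brownian increments. Evaluate $\varphi_{t_j}$ using $Z_\mu$ and the increments with $i<j$, and set $y_{j\mu}=\varphi_{t_j}g_{j\mu}$. Obtain $v_j$ from $y_j$ by Gram–Schmidt.
3. Write the component of $A^{\mathsf T}v_j$ orthogonal to $u_1,\dots,u_j$ as $r_ju_{j+1}$, with $r_j>0$. This component is conditionally standard Gaussian, so $r_j/\sqrt n\to1$ in probability.

At $j=k+1$ we perform only the first part.

Since $A^{\mathsf T}v_i\in\operatorname{span}(u_1,\dots,u_{i+1})$, we have $v_i\cdot Au_{j+1}=r_j\delta_{ij}$ for $i\le j$. The rows $(Z_\mu,g_{1\mu},\dots,g_{k+1,\mu})$ are i.i.d. By the law of large numbers, $\langle y_iy_j\rangle\to\delta_{ij}/\alpha$, and $\langle y_ig_{j+1}\rangle\to0$ for $i\le j$. Consequently
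$$Au_1=g_1,\qquad Au_{j+1}=g_{j+1}+y_j+\sum_{i\le j}o_{\mathbb P}(1)\,y_i .$$

Take $u=k^{-1/2}\sum_{j\le k+1}w_{t_j}u_j$. All the row variables have finite moments, so $L_0(cu)\to\mathbb E\ell(Z,cU_k)$ in probability, where
$$U_k=\sum_{j\le k}\big(w_{t_j}+w_{t_{j+1}}\varphi_{t_j}\big)(B_{t_{j+1}}-B_{t_j})+k^{-1/2}w_1g$$
and $g$ is an independent standard Gaussian. The map $t\mapsto\psi_t=w_t(1+\varphi_t)$ is continuous in $L^4$. The Burkholder–Davis–Gundy inequality therefore gives $U_k\to U$ in $L^4$. Choose $k$ large and apply (12). □

### B.2 THE REPLICA-SYMMETRIC VALUE

Call a random variable $H\in L^4$, defined jointly with $(Z,g)$, *admissible* if $\mathbb E[gH]\ge\sqrt{\theta\,\mathbb EH^2}$. Set
$$e_{\rm RS}(\alpha)=\inf_{H\text{ admissible}}\mathbb E\ell(Z,H).$$
Admissibility is invariant under positive scaling. It holds whenever $\mathbb E(H-g)^2\le1/\alpha$, because then $2\mathbb E[gH]\ge\mathbb EH^2+\theta$.

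**Lemma 7.** *Every solution of (3) satisfies $e_{\rm RS}(\alpha)=2+\lambda_R/12$. In particular, $e_{\rm RS}(\alpha_\infty)=2$ and $\alpha_\infty>20$. Also $e_{\rm RS}(125)\ge2$.*

**Proof.** The last two equations of (3) give $\mathbb EH_0^2=\theta s_0^2$, so $H_0$ is admissible. Put
$$W=\frac{s_0g}{H_0}=1+\Delta(H_0^2-Z^2)\ge0 .$$
Then $\mathbb E[WH_0^2]=\theta s_0^2=\mathbb EH_0^2$, so $\mathbb EH_0^4=\mathbb E[Z^2H_0^2]$. For admissible $H$, Cauchy–Schwarz gives
$$\theta s_0^2\,\mathbb EH^2\le(\mathbb E[WH_0H])^2\le\theta s_0^2\,\mathbb E[WH^2].$$
Thus $\mathbb E[Z^2H^2]\le\mathbb E[H_0^2H^2]$, and
$$\mathbb E\ell(Z,H)\ge3-\mathbb EH_0^4+\mathbb E(H^2-H_0^2)^2,$$
with equality at $H=H_0$. This proves the formula. For $\alpha\le20$, the variable $U$ in (12) is admissible with $g=B_1$, so $e_{\rm RS}(\alpha)<2$. Hence $\alpha_\infty>20$.

Now let $\alpha=125$ and normalize an admissible $H\neq0$ by $\mathbb EH^2=1$. Write $H=cg+\epsilon\zeta$, with $\mathbb E[g\zeta]=0$, $\|\zeta\|_2=1$, $c>0.9959$ and $0\le\epsilon<0.0895$. Hölder's inequality gives
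$$\|H\|_4\ge3^{-3/4}\,\mathbb E[Hg^3]\ge3^{-3/4}(3c-\sqrt6\,\epsilon)>1.2 .$$
With $X=Z^2-1$ as before,
$$\mathbb E[Z^2H^2]=1+\epsilon\,\mathbb E[X\zeta(H+cg)]\le1+\epsilon\big(60^{1/4}\|H\|_4+\sqrt2\big)\le1.13+\tfrac14\|H\|_4<\|H\|_4^2 .$$
Every multiple of $H$ therefore has expected loss at least $3-(\mathbb E[Z^2H^2])^2/\mathbb EH^4\ge2$. □

### B.3 A STRICT GAP ABOVE THE REPLICA-SYMMETRIC VALUE

We use the following case of Gordon's (1985) min–max comparison. Let $S\subset\mathbb R^M$ be compact and nonempty. Let $z\in\mathbb R$, $\boldsymbol g\in\mathbb R^M$, $\boldsymbol g'\in\mathbb R^n$ and $A$ be independent and standard Gaussian. Then, for every $c\in\mathbb R$,
$$\mathbb P\Big(\min_{\|u\|=1}\operatorname{dist}(Au,S)+z\le c\Big)\le\mathbb P\big(\operatorname{dist}(\boldsymbol g,S)-\|\boldsymbol g'\|\le c\big).\tag{13}$$
The processes compared are $v\cdot Au+z-v\cdot y$ and $v\cdot\boldsymbol g+u\cdot\boldsymbol g'-v\cdot y$, minimized over unit $u$ and $y\in S$ and maximized over unit $v$. Their covariances differ by $(1-u\cdot u')(1-v\cdot v')$, which is nonnegative and vanishes when $u=u'$.

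**Lemma 8.** *Suppose that $M/N\to\alpha>10$ and $e_{\rm RS}(\alpha)>0$. Then there is $\delta>0$ such that $\min L_0\ge e_{\rm RS}(\alpha)+\delta$ whp.*

**Proof.** It suffices to prove the claim on each fixed sphere $\|u\|=s>0$, with $\delta$ depending on $s$. Indeed, (11) extends such a bound to nearby radii, and finitely many neighborhoods cover the interval in (10).

*The scalar problem.* Put $a=\alpha^{-1/2}$. For $\rho>0$, define
$$\Psi(z,x)=\min_y\{\ell(z,sy)+\rho(y-x)^2\}.$$
For $x\neq0$, a minimizer $Y$ has the sign of $x$. It is unique, since on that half-line the objective is strictly convex in $y^2$. Also $|Y|$ lies between $|x|$ and $|z|/s$.

Evaluate at $(Z,g)$. By dominated convergence, $\mathbb E(Y-g)^2$ is continuous in $\rho$. It tends to $0$ as $\rho\to\infty$ and to $\mathbb E(|Z|/s-|g|)^2$ as $\rho\to0$. The latter limit exceeds $a^2$, since otherwise $|Z|\operatorname{sgn}(g)$ would be admissible with zero loss. We can therefore fix $\rho$ with $\mathbb E(Y-g)^2=a^2$. Then $sY$ is admissible, and
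$$e_s:=\mathbb E\Psi-\rho a^2=\mathbb E\ell(Z,sY)\ge e_{\rm RS}(\alpha).$$

*A strict variance inequality.* The function $\Psi(z,\cdot)$ is even and locally Lipschitz, with derivative $2\rho(x-Y)$ for $x\ne0$. Its Hermite expansion has no linear term. Hence
$$\operatorname{Var}_g\Psi\le\tfrac12\mathbb E_g(\partial_x\Psi)^2,$$
with equality only if $\Psi(z,\cdot)$ is quadratic. In that case $Y$ would be a nonzero multiple of $x$. This contradicts the stationarity equation $4s^2Y(s^2Y^2-z^2)=2\rho(x-Y)$. Therefore
$$v:=\mathbb E_Z\operatorname{Var}_g\Psi<2\rho^2a^2.\tag{14}$$

*Comparison at the exponential scale.* Condition on $(Z_\mu)$. For small $r\in(0,a)$, let
$$S=\{y\in\mathbb R^M:\langle\ell(Z,sy)\rangle\le e_s+r^2\}.$$
Let $p$ be the conditional probability that $\min_{\|u\|=s}L_0\le e_s+r^2$. Taking $c=-r\sqrt M$ in (13) gives
$$p\,e^{-Mr^2/2-o(M)}\le\mathbb P\big(\operatorname{dist}(\boldsymbol g,S)\le\|\boldsymbol g'\|-r\sqrt M\big).\tag{15}$$
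Put $\Xi=\mathbb E\Psi-\langle\Psi(Z_\mu,g_\mu)\rangle$ and $\chi=\|\boldsymbol g'\|^2/M-a^2$. On the event on the right of (15),
$$\langle\Psi\rangle\le e_s+r^2+\rho\big(\|\boldsymbol g'\|/\sqrt M-r\big)^2\le e_s+r^2+\rho\,(a^2+\chi_+-2ar+r^2).$$
That event therefore implies
$$\Xi+\rho\chi_+\ge2\rho ar-(1+\rho)r^2.\tag{16}$$

For fixed small $t>0$, the law of large numbers gives, in probability,
$$\frac1M\log\mathbb E[e^{tM\Xi}\mid Z]\to\mathbb E_Z\big[t\,\mathbb E_g\Psi+\log\mathbb E_ge^{-t\Psi}\big]=\tfrac12vt^2+o(t^2).$$
The expansion as $t\downarrow0$ follows by dominated convergence. Indeed, $0\le\Psi\le\ell(Z,sg)$, and the bracket lies between $0$ and $\frac12t^2\mathbb E_g\Psi^2$. The chi-square moment generating function gives
$$\limsup_{N\to\infty}\frac1M\log\mathbb Ee^{tM\rho\chi_+}\le\rho^2a^2t^2+O(t^3).$$

Set $\omega=v+2\rho^2a^2$, and apply Chernoff's bound to (16) with $t=2\rho ar/\omega$. Together with (15), this yields
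$$\frac1M\log p\le\Big(\frac12-\frac{2\rho^2a^2}{\omega}\Big)r^2+o(r^2)+o_{\mathbb P}(1).$$
By (14), $\omega<4\rho^2a^2$, so the coefficient of $r^2$ is negative. For a small fixed $r$, we conclude that $p\to0$ in probability. □

## C THE SHARP TRANSITION AND THE NUMBER OF MINIMA

Write $F=ML_0$. For a set $J$ of samples, let $F_{-J}(u)=\sum_{\nu\notin J}\ell(Z_\nu,h_\nu)$.

### C.1 MOVING A FEW FIELDS

We use the following theorem of Kashin (1977) and Garnaev & Gluskin (1984). For each $\delta>0$ there is $c_0>0$ such that a uniformly random subspace of $\mathbb R^M$ of codimension at least $\delta M$ satisfies, whp, $\|x\|_1\ge c_0\sqrt M\|x\|_2$ for all its elements.

**Lemma 9.** *There are absolute constants $\Gamma,C_0$ such that the following holds whp for $N\le M\le200N$. For every $J$ with $|J|\le M/\Gamma^2$ and every $b\in\mathbb R^J$, there is $d\in\mathbb R^n$ with*
$$(Ad)_J=b,\qquad\max_{\nu\notin J}|(Ad)_\nu|\le\Gamma\|b\|/\sqrt M .$$
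*If $\|b\|\le\sqrt M/\Gamma$ and $F_{-J}(u)\le4M$, then any such $d$ satisfies*
$$F_{-J}(u+d)\le F_{-J}(u)+\nabla F_{-J}(u)\cdot d+C_0\|b\|^2.\tag{17}$$

**Proof.** Apply the cited theorem to $E=\ker A^{\mathsf T}$ and put $\Gamma=2/c_0$. For $x\in E$,
$$\|x_{J^c}\|_1\ge\big(c_0\sqrt M-\sqrt{|J|}\big)\|x\|_2\ge\sqrt M\|x\|_2/\Gamma .$$
The functional $x_{J^c}\mapsto-b\cdot x_J$ is thus well defined on the restrictions of vectors in $E$. Its norm with respect to $\ell^1$ is at most $\Gamma\|b\|/\sqrt M$. By Hahn–Banach, it is represented by a vector $y$ with $\|y\|_\infty\le\Gamma\|b\|/\sqrt M$. Then $(b,y)\in E^\perp=\operatorname{range}A$, which gives $d$.

For $|t|\le1$, the bound $\partial_h^2\ell\le12h^2$ gives
$$\ell(z,h+t)\le\ell(z,h)+t\,\partial_h\ell(z,h)+12(h^2+1)t^2 .$$
If $V\le4$ and $F_{-J}(u)\le4M$, Cauchy–Schwarz gives $\sum_{\nu\notin J}h_\nu^2\le4M$. Summing over $\nu\notin J$ proves (17) with $C_0=60\Gamma^2$. □

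### C.2 CONCENTRATION AND STRICT MONOTONICITY

Let $F^*_M=\min_{\|u\|\le3}F(u)$ and $e_N(M)=\mathbb EF_M^*/M$.

**Lemma 10.** *There are $c,C>0$ such that, for large $N$ and $M\ge10N$,*
$$\min L_0=e_N(M)+O_{\mathbb P}(N^{-1/2}),\qquad0\le e_N(M)-e_N(M-1)\le C/N.$$
*If also $M\le200N$, then $e_N(M)-e_N(M-1)\ge c/N$.*

**Proof.** Let $F^{(\mu)}$ be the minimum over the ball with sample $\mu$ removed, attained at $u^{(\mu)}$. Then
$$0\le F_M^*-F^{(\mu)}\le\ell(Z_\mu,\xi_\mu\cdot u^{(\mu)}).$$
The right side has bounded second moment, because $u^{(\mu)}$ is bounded and independent of sample $\mu$. This gives the upper bound on the increment. The Efron–Stein inequality gives $\operatorname{Var}F_M^*\le CM$, and concentration follows from (10).

Let $\hat u$ attain $F_M^*$, and put $\hat h=A\hat u$. The gains
$$G_\mu=F_M^*-\ell(Z_\mu,\hat h_\mu)-F^{(\mu)}$$
are nonnegative. Averaging over $\mu$ and taking expectations gives
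$$e_N(M)-e_N(M-1)=\frac{\mathbb E\langle G_\mu\rangle}{M-1}\ge0.\tag{18}$$
It remains to show that $\langle G_\mu\rangle$ is bounded below whp when $M\le200N$.

We claim that, for a small constant $\epsilon>0$, whp every $u$ with $s_{\min}\le\|u\|\le3$ has at least $M/4$ fields $h_\mu$ at distance greater than $\epsilon$ from $\{0,\pm Z_\mu\}$. Take an $(\epsilon/8)$-net of this shell, of size at most $(C/\epsilon)^n$. At a fixed net point, the probability that at least $M/2$ fields lie within $2\epsilon$ of these sets is at most $2^M(C\epsilon)^{M/2}$. Since $n\le M/10$, a union bound applies for small $\epsilon$. Since $\|A\|\le2\sqrt M$, passing from the nearest net point to $u$ moves at most $M/16$ fields by more than $\epsilon$. This proves the claim.

By (10), whp $\hat u$ lies in the shell and $\nabla F(\hat u)=0$. At least $M/4$ samples then satisfy $|\partial_h\ell(Z_\mu,\hat h_\mu)|\ge4\epsilon^3$. For such a sample, take $d$ from Lemma 9 with $J=\{\mu\}$ and $b=1$.

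We have $\|Ad\|^2\le1+\Gamma^2$, so $\|d\|=O(M^{-1/2})$, and $\hat u+td$ stays in the ball for $|t|\le1$. Stationarity gives $\nabla F_{-J}(\hat u)\cdot d=-\partial_h\ell(Z_\mu,\hat h_\mu)$. By (17),
$$G_\mu\ge\max_{|t|\le1}\{t\,\partial_h\ell(Z_\mu,\hat h_\mu)-C_0t^2\}\ge4\epsilon^6/C_0 .$$
Substitution in (18) completes the proof. □

### C.3 EXPONENTIALLY MANY MINIMA NEAR THE GROUND STATE

**Lemma 11.** *For all $\varepsilon,\eta>0$ there is $c>0$ with the following property. If $1+\varepsilon\le\alpha\le200$, then whp $L_0$ has at least $e^{cN}$ local minima, at mutual distance at least $c$, with loss at most $\min L_0+\eta$.*

**Proof.** We may assume $\eta<1/2$. Let $K$ be a large constant depending on $\varepsilon$ and $\eta$. Put
$$J=\{\mu:K\le|Z_\mu|\le2K\},\qquad k=|J|.$$
Then $k/M\to p_K>0$ in probability, and $K^2p_K\to0$ as $K\to\infty$.

*Every sign pattern is cheap.* Let $u^\circ$ minimize $F_{-J}$, chosen independently of $(\xi_\mu)_{\mu\in J}$, and put $h^\circ=Au^\circ$. Since $F_{-J}(u^\circ)\le MV\le4M$, we have $\sum_{\nu\notin J}(h_\nu^\circ)^2\le4M$. At least $(1+\varepsilon/2)N$ rows lie outside $J$. The smallest singular value bound therefore gives $\|u^\circ\|\le C_\varepsilon$. By independence, $\sum_{\mu\in J}(h^\circ_\mu)^2\le2C_\varepsilon^2k$ whp.

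For any $\sigma\in\{\pm1\}^J$, put $b_\mu=\sigma_\mu|Z_\mu|-h_\mu^\circ$. For large $K$,
$$\|b\|^2\le9K^2k\le M/\Gamma^2.$$
Take $d$ from Lemma 9. At $u^\circ+d$, the samples in $J$ have signs $\sigma$ and zero loss. Since $\nabla F_{-J}(u^\circ)=0$ and $\min F_{-J}\le\min F$,
$$F(u^\circ+d)\le\min F+9C_0K^2k.\tag{19}$$

*Penalized minimizers are local minima.* The function
$$F(u)+\tfrac12K^4\,\#\{\mu\in J:\sigma_\mu h_\mu<0\}$$
is coercive and lower semicontinuous. Let $u^\sigma$ minimize it. By (19), for large $K$ we have $L_0(u^\sigma)\le\min L_0+\eta\le4$. Also, the number of penalized samples is at most $18C_0k/K^2\le k/8$.

We claim that $|h_\mu|>K/2$ at $u^\sigma$ for every $\mu\in J$. Suppose this fails for some $\mu$, and put $y=Z_\mu^2-h_\mu^2\ge3K^2/4$. Take $d$ from Lemma 9, with $b$ the unit coordinate vector at $\mu$. Let $t$ be random, with
$$h_\mu+t=\pm|Z_\mu|\quad\text{with probabilities}\quad\tfrac12\big(1\pm h_\mu/|Z_\mu|\big).$$
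Then $\mathbb Et=0$ and $\mathbb Et^2=y$. The move $u^\sigma\mapsto u^\sigma+td$ removes the loss $y^2$ of sample $\mu$ and leaves the other fields in $J$ unchanged. By (17), the expected change of the penalized function is at most
$$-y^2+C_0y+\tfrac12K^4 .$$
This is negative for large $K$, because $9/16>1/2$. It contradicts minimality and proves the claim.

The penalty is therefore constant near $u^\sigma$. Hence $u^\sigma$ is a local minimum of $F$.

*Counting.* Among the points $u^\sigma$, choose a maximal family whose sign patterns on $J$ have pairwise Hamming distance greater than $k/8$. Every $\sigma$ is within distance $k/4$ of one of these patterns. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the cube. The family thus has at least $e^{k/8}$ members.

Any two members satisfy $\|A(u-u')\|^2\ge K^2k/8$. Since $\|A\|\le2\sqrt M$ whp, this gives $\|u-u'\|^2\ge K^2k/(32M)$. □

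### C.4 THE THRESHOLD AND ITS LIMIT

**Proof of Theorems 2 and 3.** For large $N$, define
$$\alpha_{\rm triv}(N)=\frac1N\min\{M\ge10N:e_N(M)\ge2\}.$$
Lemmas 6–8 and the concentration in Lemma 10 give, for some $\delta>0$ and all large $N$,
$$e_N(20N)\le2-\delta,\qquad e_N(\lfloor\alpha_\infty N\rfloor)\ge2+\delta,\qquad e_N(125N)\ge2+\delta.$$
The last inequality shows that $\alpha_{\rm triv}(N)\le125$, independently of any solution of (3). The increments of $e_N$ lie in $[0,C/N]$, so the first two inequalities prove Theorem 3.

For $M\ge10N$, (2) and Lemma 10 give
$$\lambda=12\,(e_N(M)-2)+O_{\mathbb P}(N^{-1/2}).$$
Moreover, $e_N(M)\ge2$ exactly when $\alpha\ge\alpha_{\rm triv}(N)$. The lower bound on the increments gives
$$|e_N(M)-2|\ge c\min\{|\alpha-\alpha_{\rm triv}(N)|,1\}-O(1/N).$$
For $N\le M\le10N$, Lemma 6 shows that whp $\lambda$ is below a negative constant. Together with Theorem 1, these estimates prove (a), (b) and the first part of (c).

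If $1+\varepsilon\le\alpha\le\alpha_{\rm triv}(N)-\varepsilon$, the same estimates give $\min L_0\le2V/3-2\eta$ whp, for some $\eta=\eta(\varepsilon)>0$. By Theorem 1, all the minima from Lemma 11 are then spurious minima of $L$. Distances in $\boldsymbol w$ are $\sqrt N$ times distances in $u$, which completes (c). □

**Proof of Corollary 4.** Fix $\alpha\in(10,200)$, $M=\lfloor\alpha N\rfloor$ and $s\in[s_{\min},3]$. Set
$$\ell_B(z,h)=\mathbf 1_{|z|\le B}\min\{\ell(z,h),B\},\qquad\ell_\infty=\ell,$$
$$f_N(\beta,B)=-\frac1{\beta M}\,\mathbb E\log\int_{\|u\|=s}e^{-\beta\sum_\mu\ell_B(Z_\mu,h_\mu)}\,du,$$
where $du$ is the uniform probability measure. For finite $B$, (P) shows that $f_N(\beta,B)$ converges.

*Removing the cutoff.* Replace $\ell_B$ by $\ell$ one sample at a time. Let $\nu$ be the Gibbs measure of the other samples, which is independent of the sample being replaced. For $|Z|\le B$ we have $e^{-\beta\ell_B}\le e^{-\beta\ell}+e^{-\beta B}$. Jensen's inequality therefore gives
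$$0\le\log\frac{\nu(e^{-\beta\ell_B})}{\nu(e^{-\beta\ell})}\le\nu\Big(\log\big(1+e^{\beta(\ell-B)}\big)+\beta\ell\,\mathbf 1_{|Z|>B}\Big).$$
For each $u$ on the sphere, the new sample has the law of $(Z,sg)$. The expectation of the right side thus does not depend on $N$, and it tends to zero as $B\to\infty$. Hence $f_N(\beta,\infty)$ converges.

*Zero temperature.* Let $u_*$ minimize $L_0$ on the sphere. For $0<\eta<1$, the cap of radius $\eta s$ around $u_*$ has measure at least $(\eta/3)^n$. A uniform point of the cap has the form $u=u_*\cos\vartheta+sv\sin\vartheta$, with $v$ a uniform unit vector orthogonal to $u_*$.

We have $q(u_*)\le2V+2L_0(u_*)$ and $\mathbb E_v(\xi_\mu\cdot v)^4\le3\|\xi_\mu\|^4/(n-1)^2$. These give $\mathbb Eq(u_*)\le C$ and $\mathbb Eq(u-u_*)\le C\eta^4$. By Hölder's inequality, $\mathbb EL_0(u)\le\mathbb EL_0(u_*)+C\eta$. Restricting the integral to the cap and applying Jensen's inequality,
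$$0\le f_N(\beta,\infty)-\mathbb E\min_{\|u\|=s}L_0\le C\eta+\beta^{-1}\log(3/\eta).$$
Therefore $\mathbb E\min_{\|u\|=s}L_0$ converges. The Efron–Stein argument of Lemma 10 gives convergence in probability.

*Conclusion.* By (10) and (11), we may minimize over $s$ using finite grids. Thus $e_N(\lfloor\alpha N\rfloor)$ has a limit $e(\alpha)$. Lemma 10 shows that $e$ is strictly increasing on $(10,200)$. Any $\alpha$ strictly between the lower and upper limits of $\alpha_{\rm triv}(N)$ would satisfy $e(\alpha)=2$, so these limits coincide. Theorem 3 places their common value in $(20,\alpha_\infty)$. □
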